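# PARAMETRIC MINIMUM SPANNING TREES AND MINIMUM-WEIGHT SUBDIVISIONS: AN $\Omega(mn^{1/20})$ LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the edge weights of a graph be affine functions of one real parameter. For all sufficiently large $n$ and all $m$ with $2n\le m\le\binom n2$, a simple graph with $n$ vertices and $m$ edges is constructed that has $\Omega(mn^{1/20})$ different minimum spanning trees as the parameter varies. This improves Eppstein's lower bound $\Omega(m\log n)$ and rules out any upper bound of the form $mn^{o(1)}$. A gap to Dey's upper bound $O(mn^{1/3})$ remains. As a consequence, there are network linear programs with at most $n$ variables and $4n$ constraints on which one step of the Zikan–Cottle box method crosses $\Omega(n^{21/20})$ cells of the minimum-weight subdivision.

## 1. Introduction.

The box method of Zikan and Cottle (1987) computes its search direction from a basis of constraints having the least total slack. The regions on which this basis stays the same are the cells of their *minimum-weight subdivision*. They singled out network problems for later treatment. In that case the basis is a minimum spanning tree, and one may hope that the subdivision is much coarser than it is for general matrices. A natural test is to count the cells met by a line. This is the number of basis exchanges needed to keep the basis minimal throughout a step.

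Along a line the slacks are affine functions of one parameter, so this is the *parametric minimum spanning tree problem*. For a graph with $n$ vertices and $m$ edges, Gusfield (1980) proved that $O(mn^{1/2})$ trees occur. Dey (1998) improved this to $O(mn^{1/3})$, a bound valid for all matroids of rank $n$ on $m$ elements. Eppstein (1998) showed that general matroids attain Dey's bound. For graphs he obtained only $\Omega(m\alpha(n))$, where $\alpha$ is the inverse Ackermann function. He later raised this to $\Omega(m\log n)$ [Eppstein (2023)], which is, to our knowledge, the best previous lower bound. These results leave open whether the count for graphs is always nearly linear in $m$. The count also limits the speed of algorithms that list the trees, such as those of Agarwal, Eppstein, Guibas, and Henzinger (1998).

This paper shows that the count need not be nearly linear. For large $n$ and $2n\le m\le\binom n2$ it can be $\Omega(mn^{1/20})$, and for bipartite graphs of maximum degree three it can be $\Omega(n^{21/20})$. The exact exponent is not determined.

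Section 2 introduces small graphs, called templates, which describe large periodic ones. The construction is stated in Section 3 and the lower bound is proved in Section 4. Section 5 returns to the subdivision and the box method. The proofs use only elementary facts about minimum spanning trees.

## 2. Formulation and Motivation.

A *parametric graph* $G$ is a finite graph in which each edge $e$ has an affine weight $w_e(t)$. The parameter $t$ is called time. Parallel edges are permitted unless the graph is said to be simple. For connected $G$, let $\mathcal N(G)$ be the number of spanning trees that are the unique minimum spanning tree at some time.

An edge $e$ is *out* at time $t$ if its ends are joined by a path of strictly lighter edges. It is *in* at time $t$ if every other path between its ends contains a strictly heavier edge. In the first case $e$ belongs to no minimum spanning tree, and in the second it belongs to all of them. An *entry* of $e$ is an interval $[t,t']$ such that $e$ is out at $t$ and in at $t'$. The graph *has $N$ entries* if one can list $N$ entries of its edges so that the intervals listed for any one edge are disjoint. The aim is to build a graph with many entries per edge.

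Let $\Lambda$ be the additive group of affine functions of $t$ with integer coefficients. A *template* is a finite graph in which each edge $e$ has a reference direction, a *barrier* $\beta_e\in\Lambda$, and a *gain* $\gamma_e\in\Lambda$. A *state* is a pair $(v,y)$, where $v$ is a vertex and $y$ is a real number. The *state graph* at time $t$ is the undirected graph on the states in which each template edge $e$ from $v$ to $v'$ contributes the edges

$$\{(v,y),\ (v',\,y+\gamma_e(t))\}\qquad\text{for all } y>\beta_e(t). \tag{1}$$

One may picture a walker at height $y$ who can cross $e$ when above its barrier, and whose height then changes by the gain. Every move can be reversed.

A *part* is a template with two distinguished vertices, its first terminal $u$ and its second terminal $u'$. States over $u$ or $u'$ are *terminal states*.

**Definition.** A part has *type* $(\beta,\gamma,H)$ at time $t$ if the following hold in its state graph for every $y\le H$:

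(T1) $(u,y)$ and $(u',y+\gamma)$ are connected to each other if and only if $y>\beta$;

(T2) neither of these two states is connected to any third terminal state.

The numbers $\beta,\gamma,H$ are called the barrier, gain, and *ceiling* of the part. Up to its ceiling, the part behaves like one edge. A single edge has type $(\beta_e(t),\gamma_e(t),\infty)$. Interchanging the terminals of a part of type $(\beta,\gamma,H)$ gives its *reverse*, which has type

$$(\beta+\gamma,\ -\gamma,\ H+\gamma). \tag{2}$$

A *chain* is a part formed from a sequence of vertices, called *junctions*, by joining each consecutive pair with one or more parts in parallel. The parts between one pair form a *block*. They have the earlier junction as first terminal and the later one as second terminal. Different parts share no vertices other than junctions. The terminals of the chain are its first and last junctions.

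When all gains vanish, series connection takes the maximum of the barriers and parallel connection takes the minimum. The construction is suggested by the following identity, valid for $\kappa_1<\dots<\kappa_Q$:

$$\max\Big\{\kappa_1,\ \max_{1\le k<Q}\min\{2\sigma-\kappa_k,\ \kappa_{k+1}\},\ 2\sigma-\kappa_Q\Big\}-\sigma=\min_k|\sigma-\kappa_k|. \tag{3}$$

Suppose the graph of $\sigma(t)$ consists of many V-shaped valleys, each side of which passes all the levels $\kappa_k$. The right side of (3) then has $2Q$ valleys for each valley of $\sigma$. The maximum on the left uses only $Q$ copies of $\sigma$, together with $Q$ constants. The remaining term $-\sigma$ can be supplied by raising the walker by $\sigma$ at the start and lowering it at the end. This will cost four more copies. Thus the number of valleys is multiplied by $2Q$ while the size is multiplied by about $Q+4$. To repeat the process, one must produce oscillating gains as cheaply as oscillating barriers.

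## 3. Statement of the Construction.

The input is an integer $r\ge1$. Put

$$Q=28,\qquad P_d=(6Q)^d=168^d\quad(d=0,\dots,r).$$

Choose $\tau_0\in[-1,1]$. For $d=0,\dots,r-1$, choose a sign and an index $j_d\in\{1,\dots,Q\}$, and let

$$\tau_{d+1}=\pm\big(\tau_d+(6j_d-3)P_d\big). \tag{4}$$

By induction,

$$|\tau_d|\le P_d,\qquad 2P_d\le|\tau_{d+1}|\le P_{d+1}-2P_d. \tag{5}$$

A time $t=\tau_r$ obtained in this way is *admissible*. The numbers $(6j-3)P_d$ are $6P_d$ apart, so $\tau_{d+1}$ determines the sign, $j_d$, and $\tau_d$. Hence the admissible times form $(2Q)^r=56^r$ disjoint intervals. On each of them the signs and indices are constant, $\tau_0$ runs through $[-1,1]$, and every $\tau_d$ is an affine function of $t$ with slope $\pm1$.

The construction defines a part $V_d(L,f,g,a)$, called a *valley of depth $d$*, for all integers $L,f,g,a$ with $L\ge1$ and $|a|\le L/2$. It will be shown to have, at every admissible time, the type

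$$\Big(\max\{f-L\tau_d,\ g+L\tau_d\},\quad a\tau_d,\quad \min\{f,g\}+2LP_d\Big). \tag{6}$$

### Construction I

**Step 0.** The valley $V_r(L,f,g,a)$ consists of two edges in series. The first has barrier $f-Lt$ and gain $0$. The second has barrier $g+Lt$ and gain $at$. Perform Steps 1 and 2 for $d=r-1,\dots,0$.

**Step 1.** For integers $L\ge1$, $Z$, and $K$ with $0\le K\le 3L/2$, let the *fold* $F_d(L,K,Z)$ be the parallel connection of

$$V_{d+1}(3L,\ Z,\ Z-3LP_{d+1},\ K)\quad\text{and}\quad V_{d+1}(3L,\ Z-3LP_{d+1},\ Z,\ -K). \tag{7}$$

**Step 2.** To form $V_d(L,f,g,a)$, put

$$H=\min\{f,g\}+2LP_d,\qquad Z=H+LP_d,$$
$$\kappa_0=0,\qquad \kappa_k=(6k-3)P_d\quad(k=1,\dots,Q).$$

Take the chain with junctions $u,v_0,v_1,\dots,v_{Q+1},u'$ and the following parts.

- From $u$ to $v_0$, place the fold $F_d(L,L,Z)$.
- For $k=0,\dots,Q-1$, place from $v_k$ to $v_{k+1}$ a single edge, called a *gate*, with constant barrier $f+L\kappa_{k+1}-a\kappa_k$ and constant gain $-a(\kappa_{k+1}-\kappa_k)$.
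- For $k=1,\dots,Q$, place from $v_k$ to $v_{k+1}$ the *inner valley* $V_{d+1}(2L,g_k,g_k,0)$, where $g_k=g-(L+a)\kappa_k$.
- From $v_{Q+1}$ to $u'$, place the reverse of $F_d(L,L-a,Z)$.

**Step 3.** Let $\Gamma=V_0(1,0,0,0)$, with terminals $u,u'$, and let

$$R=\{pt+q\in\Lambda:\ |p|\le2\cdot3^r,\ |q|\le5\cdot3^rP_r\}. \tag{8}$$

Create a vertex $[v,h]$ for each vertex $v$ of $\Gamma$ and each $h\in R+R$. For each edge $e$ of $\Gamma$ from $v$ to $v'$, join

$$[v,h]\ \text{ to }\ [v',h-\gamma_e]\ \text{ by an edge of weight }\ h+\beta_e \tag{9}$$

whenever both vertices exist.

**Step 4.** Merge all vertices $[u',h]$ into one vertex, the *root*. For each $h\in R$, join $[u,h]$ to the root by an edge of weight $h+\frac12$, called a *probe*. The output $G_r$ is the connected component of the root.

### Comments on Construction I.

1. *Size of the template.* A valley of depth $d<r$ consists of $Q$ gates and $Q+4=32$ valleys of depth $d+1$. By induction it has at most $3\cdot32^{r-d}-1$ edges.

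2. *Growth of the slopes.* At each level the parameter $L$ is multiplied by $2$ or $3$. Every valley of depth $d$ inside $\Gamma$ therefore has $L\le3^d$. The requirement $|a|\le L/2$ is inherited: it gives $0\le L-a\le3L/2$ in Step 2, and $K\le3L/2$ is what (7) needs.

3. *The role of the lift.* Ordinary graphs have no gains. Step 3 realizes a gain as a passage between copies of the template whose weights differ by an affine function. A given probe uses different copies at different times, and the copies are shared among the probes.

4. *Borrowed ideas.* The graph in Step 3 is a finite piece of the derived graph of a voltage graph with group $\Lambda$; see Gross and Tucker (1987). Eppstein (1998, 2023) used series and parallel connections to shape bottleneck weights. The passage from sparse to dense graphs in Theorem 1, by copies that act at different times, also follows an idea of his. The new ingredient is the recursion of Steps 1 and 2, in which barriers and gains generate one another.

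## 4. The Lower Bound.

The first three lemmas establish (6). The main concern is that the state graph is undirected, so an unwanted branch must be blocked from both of its ends.

Consider a chain at a fixed time, and suppose each of its parts has a type. Assign *offsets* $\phi_0=0,\phi_1,\dots,\phi_\ell$ to the junctions, in order. A part of type $(\beta,\gamma,H')$ between junctions $i-1$ and $i$ has two *approach offsets*,

$$\psi=\phi_{i-1}\qquad\text{and}\qquad\psi=\phi_i-\gamma.$$

The corresponding numbers $\beta-\psi$ are its *reduced barriers*.

**Lemma 1.** *Let one part in each block be designated active, and let $H$ be a real number. Suppose that:*

(a) *the two approach offsets of each active part coincide;*

(b) *for every part, both approach offsets satisfy $H+\psi\le H'$, where $H'$ is its ceiling;*

(c) *both reduced barriers of each inactive part are at least $H$.*

*Then the chain has type $(\beta^*,\phi_\ell,H)$, where $\beta^*$ is the largest reduced barrier of an active part.*

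**Proof.** Fix $y\le H$, and let $s_i$ be the state of height $y+\phi_i$ over junction $i$. Consider a part between junctions $i-1$ and $i$. By (b), conditions (T1) and (T2) for this part apply to both $s_{i-1}$ and $s_i$. If the part is inactive, then by (c) neither state is connected within it to another terminal state. If it is active, then by (a) these two states are connected within it to no third terminal state. They are connected to each other exactly when $y$ exceeds its reduced barrier.

Between successive visits to junctions, a walk stays within one part. Hence a walk starting at any $s_i$ meets no junction states other than $s_0,\dots,s_\ell$. It can pass between $s_{i-1}$ and $s_i$ only through the active part. This gives (T1) and (T2) for the chain. ■

In the next two lemmas, $t$ is admissible and

$$P=P_d,\qquad P'=P_{d+1},\qquad \tau=\tau_d,\qquad \sigma=|\tau_{d+1}|.$$

**Lemma 2.** *Suppose the valleys of depth $d+1$ have the types given by* (6). *Then $F_d(L,K,Z)$ has type $(\beta_F,K\sigma,Z)$ for some $\beta_F\le Z-6LP$.*

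**Proof.** Both valleys in (7) have ceiling $Z+3LP'$. Declare the first active if $\tau_{d+1}>0$, and the second otherwise. The active valley has gain $K\sigma$ and barrier

$$\beta_F=Z-3L\min\{\sigma,\ P'-\sigma\},$$

which is at most $Z-6LP$ by (5). The inactive valley has gain $-K\sigma$ and barrier $Z+3L\sigma$.

Apply Lemma 1 with $\phi_1=K\sigma$ and $H=Z$. Both approach offsets of the active valley are $0$. Those of the inactive valley are $0$ and $2K\sigma$. Since $2K\sigma\le3L\sigma\le3LP'$, conditions (b) and (c) hold. ■

**Lemma 3.** *At every admissible time, $V_d(L,f,g,a)$ has the type* (6).

**Proof.** For $d=r$ this is immediate. Let $d<r$, and assume the assertion for depth $d+1$. Write $j=j_d$, so that $\sigma=\tau+\kappa_j$. Put

$$\beta^-=f-L\tau,\qquad\beta^+=g+L\tau.$$

With $H$ as in Step 2, one has

$$\max\{\beta^-,\beta^+\}\ge\tfrac12(f+g)\ge H-2LP, \tag{10}$$
$$\min\{\beta^-,\beta^+\}\ge H-3LP. \tag{11}$$

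Assign the offsets

$$\phi(u)=0,\qquad\phi(v_k)=L\sigma-a\kappa_{\min\{k,j\}},\qquad\phi(u')=a\tau. \tag{12}$$

Both folds are active. Between $v_k$ and $v_{k+1}$, declare the gate active if $k<j$ and the inner valley active if $k\ge j$. By the inductive hypothesis, this inner valley has type

$$(g_k+2L\sigma,\quad0,\quad g_k+4LP'). \tag{13}$$

The conditions of Lemma 1 will be checked for each kind of part.

*The folds.* By Lemma 2, the first fold has gain $L\sigma=\phi(v_0)$ and ceiling $Z\ge H$. Its reduced barrier is at most $H-5LP$. For the last fold, note that

$$\phi(v_{Q+1})=(L-a)\sigma+a\tau.$$

By (2), that fold has gain $-(L-a)\sigma$, so (a) holds. Its ceiling is $Z+(L-a)\sigma$, so (b) amounts to $H+a\tau\le Z$, which is true. Its reduced barrier is at most $Z-6LP-a\tau\le H-4LP$. By (10), both folds have reduced barrier less than $\max\{\beta^-,\beta^+\}$.

*Active gates* ($0\le k<j$). Condition (a) follows from (12). Every gate has infinite ceiling, so (b) holds. The reduced barrier is

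$$\beta^--L(\kappa_j-\kappa_{k+1}).$$

This is at most $\beta^-$, with equality for $k=j-1$.

*Active inner valleys* ($j\le k\le Q$). Both approach offsets are $L\sigma-a\kappa_j$. The reduced barrier is

$$\beta^+-(L+a)(\kappa_k-\kappa_j).$$

This is at most $\beta^+$, with equality for $k=j$. Condition (b) holds because

$$\begin{aligned}g_k+4LP'-H-(L\sigma-a\kappa_j)&=(g-H)+4LP'-L\sigma-L\kappa_k-a(\kappa_k-\kappa_j)\\&\ge-2LP+\tfrac32LP'>0.\end{aligned}$$

*Inactive gates* ($j\le k<Q$). The two reduced barriers are

$$\beta^-+L(\kappa_{k+1}-\kappa_j)-a(\kappa_k-\kappa_j)\qquad\text{and}\qquad\beta^-+(L-a)(\kappa_{k+1}-\kappa_j).$$

Since $|a|\le L/2$, each is at least $\beta^-+\frac L2(\kappa_{k+1}-\kappa_j)\ge\beta^-+3LP$. Thus (11) gives (c).

*Inactive inner valleys* ($1\le k<j$). The two reduced barriers are

$$\beta^++L(\kappa_j-\kappa_k)\qquad\text{and}\qquad\beta^++L(\kappa_j-\kappa_k)+6aP.$$

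Each is at least $\beta^++3LP$, so (11) again gives (c). The ceiling in (13) exceeds the barrier, so (b) follows from (c).

Lemma 1 now yields the type $(\max\{\beta^-,\beta^+\},a\tau,H)$. ■

In particular, $\Gamma$ has type

$$(|\tau_0|,\ 0,\ 2) \tag{14}$$

at every admissible time.

The designations made in Lemmas 2 and 3 define an *active path* between the terminals of each valley. At depth $r$ it consists of the two edges. At smaller depths it passes through the active parts, following their active paths. This path depends only on the admissible interval containing $t$. For a vertex $v$ on the active path of $\Gamma$, let $\Phi_v\in\Lambda$ be the sum of the gains along the path from $u$ to $v$. Here an edge traversed against its reference direction contributes the negative of its gain.

**Lemma 4.** *Every $\Phi_v$ belongs to $R$. If $|\tau_0|<\frac12$, then the states $(v,\frac12+\Phi_v(t))$ form a walk in the state graph along the active path.*

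**Proof.** In Lemma 1, the gain of an active part is the difference of the offsets of its ends. A walker who starts above $\beta^*$ therefore reaches each active part above its barrier. By induction on the construction, the gains along the active path of a valley add up to the offsets (12), and a walker above the barrier of the valley can follow this path. This proves the second assertion.

The first terminal of each valley of depth $d+1$ is a junction of the enclosing valley of depth $d$. This is also true within a reversed fold, where that junction is $u'$. Hence, on the admissible interval in question, $\Phi_v$ is a sum of offsets, at most one from each depth $d=0,\dots,r$. At depth $r$ the offset is $0$ or $at$.

By (12) and Comment 2, an offset from depth $d$ has slope at most $3^d$ and value at most $2\cdot3^dP_r$, both in absolute value. For $\Phi_v$ the corresponding bounds are $\frac32\cdot3^r$ and $3\cdot3^rP_r$. Since $|t|\le P_r$, the constant term of $\Phi_v$ has absolute value at most $\frac92\cdot3^rP_r$. Thus $\Phi_v\in R$. ■

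**Lemma 5.** *The graph $G_r$ has at most $M_r=660\cdot48384^r$ edges. It has $N_r=84672^r$ entries, all within $[-P_r,P_r]$.*

**Proof.** From (8),

$$1512^r\le|R|\le55\cdot1512^r,\qquad|R+R|\le4|R|.$$

By Comment 1, the number of edges is at most

$$4|R|(3\cdot32^r-1)+|R|\le12\cdot32^r|R|\le M_r.$$

Fix the probe at $[u,h_0]$ and an irrational admissible time $t$. Distinct members of $\Lambda$ have distinct values at $t$, and none has the value $\frac12$. Hence no other edge has the same weight as the probe. Associate with each vertex $[v,h]$ created in Step 3 the state

$$\big(v,\ h_0(t)+\tfrac12-h(t)\big). \tag{15}$$

This association is one-to-one. By (1) and (9), an edge created in Step 3 is lighter than the probe exactly when the corresponding move is allowed in the state graph.

Suppose $|\tau_0|<\frac12$. By Lemma 4, all the vertices $[v,h_0-\Phi_v]$ along the active path exist. They form a path of lighter edges from $[u,h_0]$ to the root. The probe is therefore out.

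Suppose $|\tau_0|>\frac12$, and that a path of lighter edges leads from $[u,h_0]$ to the root. Follow it until it first reaches the root or a vertex $[u,h]$ with $h\ne h_0$. This initial portion contains no probe. Under (15) it becomes a walk from $(u,\frac12)$ to a different terminal state, contrary to (14). The probe is therefore in.

Each admissible interval contains an irrational time near its midpoint, where $|\tau_0|<\frac12$, and a later one near its right end, where $|\tau_0|>\frac12$. Thus every probe has an entry in every admissible interval. The total is $56^r|R|\ge N_r$. ■

Since $84672=\frac74\cdot48384$ and $(7/4)^{20}>72000>48384$, it follows that

$$N_r\ge(M_r/660)^{21/20}. \tag{16}$$

Many entries of $G_r$ take place simultaneously. A perturbation separates them.

**Lemma 6.** *If a connected parametric graph has $N$ entries, then an arbitrarily small change of its coefficients gives a parametric graph $G$ with distinct slopes and $\mathcal N(G)>N$.*

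**Proof.** Being in or out at a given time is certified by finitely many strict inequalities. The entries therefore survive all sufficiently small changes. Choose a change for which the slopes are distinct, different pairs of weight functions cross at different times, and no crossing occurs at an endpoint of a listed entry.

Between crossings the minimum spanning tree is unique and constant. An edge belongs to it exactly when its ends are not joined by lighter edges. At a crossing, the set of lighter edges changes only for the two edges involved. As the size of the tree is fixed, at most one edge joins it. Hence the tree changes at least $N$ times.

The times at which a given tree is the unique minimum are the solutions of a system of strict linear inequalities, so they form an interval. Thus no tree recurs. ■

**Theorem 1.** *There is a constant $c_0>0$ such that, for all sufficiently large $n$:*

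(i) *some connected simple bipartite parametric graph $G$ with $n$ vertices and maximum degree three has $\mathcal N(G)\ge c_0n^{21/20}$;*

(ii) *for every integer $m$ with $2n\le m\le\binom n2$, some connected simple parametric graph $G$ with $n$ vertices and $m$ edges has $\mathcal N(G)\ge c_0mn^{1/20}$.*

**Proof.** Put $\nu=\lfloor n/2\rfloor$, and take the largest $r$ with $24M_r\le\nu$. Write $M=M_r$ and $T=P_r$. Then $M=\Theta(n)$, and $N_r=\Omega(n^{21/20})$ by (16).

Replace each vertex of $G_r$ by a path having one vertex for each incident edge. Then subdivide every edge once. One half of each original edge keeps its weight. All other edges receive a constant weight smaller than every original weight on $[-T,T]$. These light edges form a forest whose contraction restores $G_r$, so all entries survive. The resulting graph $G'$ is connected, simple, and bipartite. It has maximum degree three, at most $5M$ vertices, and at most $6M$ edges. Attach a pendant path at a vertex of degree two to bring the number of vertices to $n$. Lemma 6 then gives (i).

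For (ii), call the two sides of $G'$ left and right. Assign distinct labels $\pi(v)\in\mathbb Z/\nu\mathbb Z$ to its vertices so that the differences

$$\pi(\text{left end of }e)-\pi(\text{right end of }e)$$

are distinct for distinct edges $e$. This can be done one vertex at a time. At most $5M$ labels have already been used, and each of at most three labeled neighbors excludes at most $6M$ more. The new differences differ from one another because the neighbors have distinct labels. Since $23M<\nu$, a label is always available.

Let the $i$th copy of $G'$ in the complete bipartite graph $K_{\nu,\nu}$ place $v$ at position $\pi(v)+i$ on its side. The $\nu$ copies are edge-disjoint, since the difference identifies the original edge and the position then identifies $i$. Use the copies $i=1,\dots,k$, where

$$k=\min\{\nu,\ \lfloor m/(12M)\rfloor\}=\Omega(m/n).$$

Give edge $e$ of copy $i$ the weight

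$$w_e(t-4Ti)+W\lambda_i(t),\qquad\lambda_i(t)=2Ti^2-it.$$

If $t=4Ti+s$ with $|s|\le T$, and $i'\ne i$, then

$$\lambda_{i'}(t)-\lambda_i(t)=2T(i'-i)^2-(i'-i)s\ge T.$$

For sufficiently large $W$, every edge of copy $i$ is therefore lighter at these times than every edge of the other copies. Adding $W\lambda_i$ does not affect comparisons within copy $i$. Consequently the union has $kN_r$ entries.

The union has at most $6Mk\le m/2\le m-n$ edges. It can thus be extended to a connected simple graph with exactly $n$ vertices and $m$ edges. Make the added edges heavier than all the others at the endpoints of the listed entries. The entries survive, and Lemma 6 gives more than $kN_r=\Omega(mn^{1/20})$ trees. ■

**Remark.** Map each spanning tree to the pair consisting of the slope and the constant term of its total weight. The trees counted by $\mathcal N(G)$ go to distinct vertices of the convex hull of these pairs. Theorem 1 therefore shows that the spanning tree polytope of $K_n$ has a two-dimensional linear image with $\Omega(n^{41/20})$ vertices.

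## 5. Minimum-weight subdivisions.

Consider the problem of maximizing $c^{\mathrm T}x$ subject to $Ax\le b$. Zikan and Cottle (1987) assume that $A$ has full column rank and rows of unit length, that an interior point $x^0$ is given, and that the feasible points with $c^{\mathrm T}x\ge c^{\mathrm T}x^0$ form a bounded set.

A *minimum-weight basis* at $x$ is a row basis $E$ that minimizes the sum of the slacks $b_i-A_{i\cdot}x$ over $i\in E$. The *cell* of $E$ is the set of points at which $E$ has this property. A point at which $E$ is the only minimum-weight basis is interior to that cell.

In one iteration, the box method takes such a basis $B=A_{E\cdot}$ and computes $\tilde c^{\mathrm T}=c^{\mathrm T}B^{-1}$. Its direction $z$ is defined by setting each component of $Bz$ equal to the corresponding slack where $\tilde c$ is nonnegative, and to the negative of that slack elsewhere. Let $\rho$ be the largest feasible step length. Unless $\rho=1$ and $\tilde c\ge0$, the next point is $x+\theta\rho z$, for a fixed $\theta\in(0,1)$.

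Call the problem a *network problem* if every row of $A$ is a nonzero multiple of a coordinate vector or of a difference of two coordinate vectors. The rows then correspond to the edges of a graph having one vertex for each variable and one further vertex. The bases correspond to its spanning trees. The next result shows that the lower bound holds for a line that the box method itself selects.

**Theorem 2.** *There is a constant $c_1>0$ with the following property. For every $\theta\in(0,1)$ and all sufficiently large $n$, there are a network problem with at most $n$ variables and $4n$ constraints, and a starting point, satisfying the assumptions above, for which the first step of the box method meets the interiors of at least $c_1n^{21/20}$ cells.*

**Proof.** Take the largest $r$ with $2M_r+1\le n$, and let $G$ be obtained from $G_r$ by Lemma 6. Make an affine change of time, and add a common linear function to all the weights. One may then assume that

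$$w_e(t)=q_e+p_et,$$

that the slopes $p_e$ are positive and distinct, and that more than $N_r$ trees are uniquely minimal at times in $(2,3)$.

Introduce a variable $x_v$ for each vertex of $G$ and a variable $x_e$ for each edge. There are at most $2M_r+1$ variables. Let $U=7+2/\theta$, and let $\delta>0$ be small. The objective is the sum of all the variables. Each variable is constrained to lie in $[0,U]$. For each edge $e$, with its ends $v,v'$ taken in either order, impose

$$(x_e-x_v)/\sqrt2\le\tfrac32+\delta q_e, \tag{17.1}$$
$$(x_e-x_{v'})/\sqrt2\le\tfrac54. \tag{17.2}$$

There are at most $4n$ constraints. Start at

$$x_v^0=1,\qquad x_e^0=1-\sqrt2\,\delta p_e.$$

The rows have unit length and full rank, the feasible region is bounded, and $x^0$ is interior for small $\delta$. At the point $tx^0$, the slacks of (17.1) and (17.2) are

$$\tfrac32+\delta w_e(t)\qquad\text{and}\qquad\tfrac54+\delta p_et. \tag{18}$$

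At $x^0$ the nonnegativity constraints have smaller slacks than all the others. They form the unique minimum-weight basis, $B=-I$. Every component of $\tilde c$ is $-1$, and hence $z=x^0$. As $\delta\to0$, the step length $\rho$ tends to $U-1$. For small $\delta$, therefore, $\theta\rho>2$, and the first step contains all the points $tx^0$ with $2\le t\le3$.

On this portion of the step, for small $\delta$, the slacks fall into four separated groups. In increasing order they are those of (17.2), those of (17.1), those of the lower bounds, and those of the upper bounds. The constraints (17.2) form a forest, so they all belong to every minimum-weight basis. After they are contracted, the constraints (17.1) form the graph $G$. By (18), they contribute a minimum spanning tree for the weights $w_e(t)$. The basis is completed by the lower bound of least slack. That bound is unique, as it belongs to the edge with the largest slope $p_e$.

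Each uniquely minimal tree of $G$ at a time in $(2,3)$ thus gives a point of the step with a unique minimum-weight basis. Different trees give different bases. The step meets the interiors of more than $N_r$ cells, and (16) completes the proof. ■

**Remark.** Theorem 2 bounds from below the number of exchanges needed to maintain the basis continuously. It does not bound the running time of the box method, which can compute a new tree directly at the end of the step. Together with Dey's theorem, it shows that the largest number of cells whose interiors a line can meet, for network problems with at most $n$ variables and $4n$ constraints, lies between $\Omega(n^{21/20})$ and $O(n^{4/3})$.
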